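# Sharp tail estimates for the supremum of a class of i.i.d. sums and degenerate U-statistics

Claude

*Autonomous unpublished manuscript*

**Summary.** Major estimated the tail of the supremum of i.i.d. sums over a bounded, countable class of functions with polynomially increasing covering numbers. We extend his theorem from sums to degenerate U-statistics of every order $k$. We determine the worst-case quantiles of the supremum up to constants depending only on $k$. There is no restriction linking the sample size, the variance, the covering parameters and the size of the deviation. For $k=1$ the result contains Major's theorem, with lower thresholds when the covering parameters are large. For $k\ge2$ and small variance, a second entropy quantity enters the answer.

## 1. The problem

Let $\xi_1,\dots,\xi_n$ be i.i.d. with distribution $\mu$ on $(X,\mathcal X)$, and let $1\le k\le n$. Let $\mathcal F$ be a countable class of measurable functions on $X^k$. Assume that, for some $0<\sigma\le1$, every $f\in\mathcal F$ satisfies
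$$|f|\le1,\qquad \int f^2\,d\mu^k\le\sigma^2,\qquad \int f(x_1,\dots,x_k)\,\mu(dx_r)=0\quad(1\le r\le k).\tag{1}$$
We study the tail of
$$Z=\sup_{f\in\mathcal F}|S_{n,k}(f)|,\qquad S_{n,k}(f)=n^{-k/2}\sum_{j_1,\dots,j_k\text{ distinct}}f(\xi_{j_1},\dots,\xi_{j_k}),$$
under the covering condition recalled in Section 2.

For $k=1$, Major [9] found a level above which $Z$ obeys a Bennett-type bound, however small $\sigma$ is. He proved this level sharp when the covering parameters are bounded. For $k\ge2$, his estimates in [11] concern the range in which $S_{n,k}(f)$ resembles a Gaussian chaos. We treat all orders and all ranges together.

Throughout, $C$ and $c$ are positive constants that depend only on $k$ and may change from line to line. We write $x\asymp y$ if $cy\le x\le Cy$.

## 2. Definition of the classes and of the critical level

**Definition.** The class $\mathcal F$ has *polynomially increasing covering numbers* with parameter $D\ge1$ and exponent $L\ge1$ if
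$$\mathcal N(\varepsilon,\mathcal F,L_1(\nu))\le D\varepsilon^{-L}\tag{2}$$
for all $0<\varepsilon\le1$ and all probability measures $\nu$ on $X^k$. Here $\mathcal N$ is the least number of closed $L_1(\nu)$-balls of radius $\varepsilon$, centred in $\mathcal F$, that cover $\mathcal F$.

For $t\ge1$ introduce two entropy quantities,
$$H=t+\log D+L\log\frac e\sigma,\qquad K=\min\Big\{n,\ t+\log D+L+\log\min\Big(n,\frac1\sigma\Big)\Big\},$$
and the level
$$u(t)=\min\left\{n^{k/2},\ \ \sigma H^{k/2}+\frac{K^{(k-1)/2}\,H}{\sqrt n\,\log\big(e+\frac H{n\sigma^2}\big)}\right\}.\tag{3}$$

## 3. An example that shows what to expect

**Example.** Let $L$ and $q$ be positive integers, and take $L$ blocks of $q$ cells each. A random point $x$ has the following independent, uniformly distributed coordinates:

- a type in $\{1,\dots,k\}$;
- one of the $Lq$ cells;
- a sign $\eta(x)$;
- a further sign $\eta_\gamma(x)$ for each cell $\gamma$.

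A *selection* is a set $A$ of cells with at most one cell from each block. We write $1_A(x)=1$ if the cell of $x$ lies in $A$.

We define three classes, indexed by the selections. All kernels vanish unless $x_r$ has type $r$ for every $r$. When the types are correct, they are given by
$$\begin{aligned}
\mathcal F_1:&\quad f_A=1_A(x_1)\,\eta(x_1)\cdots\eta(x_k),&& q=\lceil\sigma^{-2}\rceil,\\
\mathcal F_2:&\quad f_A=\sum_{\gamma\in A}1_{\{\gamma\}}(x_1)\,\eta(x_1)\,\eta_\gamma(x_2)\cdots\eta_\gamma(x_k),&& q=\lceil\sigma^{-2}\rceil,\\
\mathcal F_3:&\quad f_A=\sigma q^{k/2}\prod_{r=1}^k1_A(x_r)\,\eta(x_r),&& q=\lfloor\sigma^{-1/k}\rfloor .
\end{aligned}$$

The class $\mathcal F_3$ illustrates the Gaussian term $\sigma H^{k/2}$. In $\mathcal F_1$ and $\mathcal F_2$, a few sample points fall into a rare set. Each of them carries a U-statistic of order $k-1$ whose variance is not small. This produces the other term of the sum in (3).

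**Proposition (the lower bound).** *Let $n\ge k\ge1$, $0<\sigma\le1$ and $L,D,t\ge1$. There are a finite probability space and a finite class of symmetric kernels, depending on these parameters and satisfying (1) and (2), such that*
$$P\big(Z\ge c\,u(t)\big)\ge c\,e^{-t}.$$

The proof is in Section 6. For $n\ge2$ and bounded $L,D,t$, the order of $u(t)$ in Major's three cases is as follows.

1. If $\sigma^2\le n^{-400}$, it is $n^{-1/2}(\log n)^{(k-1)/2}$.
2. If $n^{-400}<\sigma^2\le\frac{\log n}{8n}$, it is $n^{-1/2}(\log n)^{(k+1)/2}\big/\log\frac{\log n}{n\sigma^2}$.
3. If $\frac{\log n}{8n}<\sigma^2\le1$, it is $\sigma\log^{k/2}\frac e\sigma$.

## 4. The main result

No class behaves worse than those built from the Example.

**Theorem.** *Let $\xi_1,\dots,\xi_n$ be i.i.d., let $n\ge k\ge1$, and let the countable class $\mathcal F$ satisfy (1) and (2). For every $t\ge1$,*
$$(EZ^t)^{1/t}\le C\,u(t)\qquad\text{and}\qquad P\big(Z\ge C\,u(t)\big)\le e^{-t},$$
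*where $C$ depends only on $k$.*

For sums, this can be written in the form used in [9].

**Corollary.** *In the Theorem let $k=1$, and put*
$$H_0=\log D+L\log\frac e\sigma,\qquad u_0=\sigma\sqrt{H_0}+\frac{H_0}{\sqrt n\log\big(e+\frac{H_0}{n\sigma^2}\big)}.$$
*Then, with universal constants,*
$$P(Z\ge v)\le\exp\Big\{-c\sqrt n\,v\log\Big(1+\frac v{\sqrt n\sigma^2}\Big)\Big\}\qquad\text{for all }v\ge Cu_0 .$$

Substitution gives the following comparison of the thresholds for $\sqrt n\,v$, up to universal factors.

| Case | Major's theorem | Sufficient in the Corollary |
|---|---|---|
| 1 | $L+\frac{\log D}{\log n}$ | $L+\frac{\log D}{\log(e/\sigma)}$ |
| 2 | $\frac{L\log n}{\log(\log n/(n\sigma^2))}+\log D$ | $\frac{L\log n+\log D}{\log(\log n/(n\sigma^2))}$ |
| 3 | $n\sigma^2+L\log n+\log D$ | $\sqrt{n\sigma^2H_0}+H_0$ |

Thus the Corollary contains Major's theorem. It also contains his Extension for $v\le\sqrt n\sigma^2$, with $L^{1/2}$ in place of $L^{3/4}$. In that Gaussian range the better dependence on $L$ is already known; see Talagrand [14] and Giné and Guillou [6].

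For $k\ge2$, the closest earlier results known to us are these.

- Major [11] gives the tail $C\exp\{-c(v/\sigma)^{2/k}\}$ when $(v/\sigma)^{2/k}$ lies between an entropy threshold and $n\sigma^2$. Giné and Mason [8] give related moment bounds, also under a lower bound on $n\sigma^2$.
- Chen and Kato [3] allow all $\sigma$. For bounded $L$ and $D$, their bound on $EZ$ has order $\sigma\log^{k/2}(e/\sigma)+n^{-1/2}\log^k(e/\sigma)$. In case 1 this yields $n^{-1/2}\log^kn$ after enlarging $\sigma$. The correct power of the logarithm is $(k-1)/2$.
- Giné, Latała and Zinn [7] and Adamczak [1] prove moment inequalities for a single kernel. The vector-valued inequalities in [1] involve expected suprema that remain to be estimated.

## 5. Proof of the Theorem

We first show that, for every kernel, deleting a few sample points makes its empirical variance small. What remains is then estimated as a Rademacher chaos. Each deleted point contributes a chaos of lower order, for which the smaller entropy $K$ suffices.

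Put
$$s=n\sigma^2,\quad \lambda=\log\frac e\sigma,\quad \ell=\log\min\Big(n,\frac1\sigma\Big),\quad K_0=t+\log D+L+\ell,\quad m(h)=\frac h{\log(e+h/s)}.$$
Then $K=\min(n,K_0)$ and $K_0\le H\le\lambda K_0$. The unnormalized level is
$$Q(t)=n^{k/2}u(t)=\min\big\{n^k,\ \sigma(nH)^{k/2}+(nK)^{(k-1)/2}m(H)\big\}.$$
Since $m(h)$ increases and $m(h)/h$ decreases,
$$Q(xt)\le x^{\beta}Q(t)\qquad\text{for }x\ge1,\quad\text{where }\beta=(k+1)/2.\tag{4}$$

### Reduction to a Rademacher chaos

Write $[n]=\{1,\dots,n\}$. For $r\le k$ and $i\le n$, take variables $\xi_i^r$ with law $\mu$ and symmetric signs $\varepsilon_i^r$, all independent. For $j\in[n]^k$, put $a_f(j)=f(\xi^1_{j_1},\dots,\xi^k_{j_k})$ if the entries of $j$ are distinct, and $a_f(j)=0$ otherwise.

For an array $a$ on $[n]^d$, $0\le d\le k$, define
$$R(a)=\sum_ja(j)\,\varepsilon^1_{j_1}\cdots\varepsilon^d_{j_d},\qquad |a|_1=n^{-d}\sum_j|a(j)|,\qquad |a|_2^2=n^{-d}\sum_ja(j)^2 .$$
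Let $R^*=\sup_f|R(a_f)|$.

De la Peña's decoupling inequality [4, Theorem 3.1.1] states that
$$\|n^{k/2}Z\|_t\le C\Big\|\sup_f\Big|\sum_ja_f(j)\Big|\Big\|_t\qquad(t\ge1),$$
with $C$ depending only on $k$. (Apply it to finite subclasses and pass to the limit.) By the last condition in (1), we may symmetrize in each of the $k$ samples in turn, at the cost of a factor 2 each time. Hence $\|n^{k/2}Z\|_t\le C\|R^*\|_t$.

It therefore suffices to prove
$$P\big(R^*>C_1Q(t)\big)\le3e^{-t}\qquad(t\ge1)\tag{5}$$
with $C_1=C_1(k)$. Indeed, (4) and (5) give
$$E\Big(\frac{R^*}{C_1Q(t)}\Big)^t\le1+3\beta t\int_1^\infty x^{\beta t-1}e^{-xt}\,dx\le C^t.$$
This yields the moment bound, and the tail bound follows by Markov's inequality.

### Three lemmas

**Lemma 1.** *If $z_1,z_2,\dots$ are independent with law $\mu^k$, then for every integer $p\ge1$,*
$$E\sup_{f\in\mathcal F}\prod_{i=1}^pf(z_i)^2\le D\sigma^{-3L}(4e^4\sigma^2)^p.$$

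*Proof.* Denote the left side by $\Pi$. Let $N=\lceil p/\sigma^2\rceil$, so that $N\sigma^2\le2p$. For $|y|\le1$ put $\varphi(y)=(y^2+\sigma^2)/4\in(0,\frac12]$. Both $\log\varphi$ and $\log(1-\varphi)$ are Lipschitz with constant $1/\sigma$. For $S\subset[N]$ define
$$P_f(S)=\prod_{i\in S}\varphi(f(z_i))\prod_{i\in[N]\setminus S}\big(1-\varphi(f(z_i))\big).$$
Then $\sum_SP_f(S)=1$.

Apply (2) to the empirical measure of $z_1,\dots,z_N$, with $\varepsilon=\sigma^3$. If $g$ is a centre within this distance of $f$, then $P_f(S)\le e^{N\sigma^2}P_g(S)$ for all $S$. Therefore
$$\sum_S\sup_fP_f(S)\le D\sigma^{-3L}e^{2p}.\tag{6}$$

Now fix $S$ with $|S|=p$. Moving the expectation over $z_i$, $i\notin S$, inside the supremum gives
$$E\sup_fP_f(S)\ge4^{-p}(1-\sigma^2/2)^N\,\Pi\ge4^{-p}e^{-2p}\,\Pi.$$
There are $\binom Np\ge\sigma^{-2p}$ such sets. Taking expectations in (6) proves the lemma. ∎

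For $I\subset[n]$ put
$$W(f,I)=\sum_{j\in([n]\setminus I)^k}a_f(j)^2.$$

**Lemma 2.** *With probability at least $1-e^{-t}$, for every $f\in\mathcal F$ and every integer $p\ge1$ there is a set $I\subset[n]$ with*
$$|I|\le k(p-1),\qquad W(f,I)\le8e^4\,n^k\sigma^2e^{3H/p}.$$

*Proof.* Let
$$M_p(f)=\sum a_f(j^{(1)})^2\cdots a_f(j^{(p)})^2,$$
where the sum is over sequences of $p$ multi-indices, no two of which share an entry. The $p$ points of $X^k$ in each term are independent with law $\mu^k$. Lemma 1 gives
$$E\sup_fM_p(f)\le D\sigma^{-3L}(4e^4n^k\sigma^2)^p.$$
Apply Markov's inequality with failure probability $2^{-p}e^{-t}$ for each $p$. With probability at least $1-e^{-t}$,
$$\sup_fM_p(f)\le e^{3H}(8e^4n^k\sigma^2)^p\qquad\text{for all }p.$$

Any $p-1$ multi-indices use at most $k(p-1)$ entries. Summing successively over $j^{(p)},\dots,j^{(1)}$, we obtain
$$M_p(f)\ge\Big(\min_{|I|\le k(p-1)}W(f,I)\Big)^p.$$
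The lemma follows. ∎

We next use the Bonami inequality $\|R(a)\|_p\le(np)^{d/2}|a|_2$, valid for $p\ge1$ [4, Section 3.2]. It implies
$$P\big(|R(a)|>e(np)^{d/2}|a|_2\big)\le e^{-p}.\tag{7}$$

**Lemma 3.** *Let $\mathcal A$ be a countable family of arrays on $[n]^d$, $0\le d\le k$, with entries in $[-1,1]$. Suppose that its covering numbers for $|\cdot|_1$ are at most $D\varepsilon^{-L}$ for $0<\varepsilon\le1$. For $x\ge1$, with probability at least $1-e^{-x}$,*
$$|R(a)|\le C\theta\Big[n\Big(x+\log D+L\log\frac e\theta\Big)\Big]^{d/2}$$
*simultaneously for all $a\in\mathcal A$ and $\theta\in(0,1]$ with $|a|_2\le\theta$.*

*Proof.* We have $|a-a'|_2^2\le2|a-a'|_1$. So for each $i\ge0$ there is a $2^{-i}$-net $\mathcal A_i$ for $|\cdot|_2$ with at most $D(2\cdot4^i)^L$ elements.

Apply (7) to all arrays in $\mathcal A_i$ and in $\mathcal A_{i+1}-\mathcal A_i$, with
$$p_i=C\big(x+\log D+L(i+1)\big).$$
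For large $C$, the total failure probability at level $i$ is at most $2^{-i-1}e^{-x}$.

Let $\pi_ia$ be a nearest point to $a$ in $\mathcal A_i$. If $|a|_2\le\theta$ and $2^{-i-1}<\theta\le2^{-i}$, write
$$a=\pi_ia+\sum_{l\ge i}(\pi_{l+1}a-\pi_la).$$
Outside the exceptional events, this gives $|R(a)|\le C\sum_{l\ge i}2^{-l}(np_l)^{d/2}\le C\theta(np_i)^{d/2}$. ∎

### Proof of (5)

Fix values of the $\xi_i^r$ for which the conclusion of Lemma 2 holds. All probabilities in the rest of this proof refer to the signs. Taking $p=\lceil H\rceil$, we obtain for each $f$ a set $I_1$ with
$$|I_1|\le kH,\qquad W(f,I_1)\le Cn^k\sigma^2.\tag{8}$$

**Case (a): $H\le s$.** At most $k|I_1|n^{k-1}\le k^2n^k\sigma^2$ multi-indices meet $I_1$. Hence $|a_f|_2\le C\sigma$ for all $f$. Lemma 3 gives $R^*\le C\sigma(nH)^{k/2}$ with probability at least $1-e^{-t}$. Since always $R^*\le n^k$, this proves (5).

**Preparation for the case $H>s$.** Put
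$$y=H/s>1,\qquad\Lambda=\log(e+y),\qquad m=m(H)=H/\Lambda,\qquad V=(nK)^{(k-1)/2}m.$$
Lemma 2 with $p=\lceil6m\rceil$ gives, for each $f$, a second set $I_0$ with
$$|I_0|\le6km,\qquad W(f,I_0)\le Cn^k\sigma^2\sqrt y=Cn^{k-1}Hy^{-1/2}.\tag{9}$$

We also have $\log(n+1)\le CK_0$. This is clear if $n\le1/\sigma$. Otherwise $\lambda\le K_0$, and $n<H\sigma^{-2}\le K_0^2e^{2K_0}$.

A *slice* of $a_f$ is an array obtained by freezing a nonempty set of coordinates of $j$. Its chaos $R$ is formed with the signs of the remaining coordinates. There are fewer than $(n+1)^k$ ways to freeze coordinates. For each of them, the slices of the arrays $a_f$ satisfy the hypothesis of Lemma 3, by (2) applied to the corresponding empirical measure.

Use Lemma 3 with $x=t+k\log(n+1)\le CK_0$. Combine it with $\theta\log^{d/2}(e/\theta)\le C\sqrt\theta$ and with the trivial bound $|R(a)|\le n^d|a|_2$. With probability at least $1-e^{-t}$, every $d$-dimensional slice $a$ of every $a_f$ then satisfies
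$$|R(a)|\le C\,|a|_2^{1/2}(nK)^{d/2}.\tag{10}$$

Next choose $\mathcal G\subset\mathcal F$ such that the arrays $a_g$, $g\in\mathcal G$, form a $\sigma^{k+1}$-net for $|\cdot|_1$. By (2), we can take $|\mathcal G|\le e^{(k+1)H}$. Replacing $\mathcal F$ by $\mathcal G$ changes $R^*$ by at most
$$n^k\sigma^{k+1}=\sigma(ns)^{k/2}\le\sigma(nH)^{k/2}.$$

For each $g\in\mathcal G$ we shall choose a set $I=I(g)$ without reference to the signs. Apply (7), with $p=(k+2)H$, to the restriction of each $a_g$ to $([n]\setminus I)^k$. The total failure probability is at most $e^{-H}\le e^{-t}$.

To the rest of the array apply (10), using the identity
$$1-\prod_{r=1}^k1\{j_r\notin I\}=\sum_{\emptyset\ne J\subset[k]}(-1)^{|J|+1}\prod_{r\in J}1\{j_r\in I\}.$$
Let $\theta_{r,i}\le1$ be the $|\cdot|_2$-norm of the slice $j_r=i$ of $a_g$. With probability at least $1-2e^{-t}$, all $g\in\mathcal G$ satisfy $|R(a_g)|\le C(T_1+T_2+T_3)$, where
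$$T_1=H^{k/2}\sqrt{W(g,I)},\qquad T_2=(nK)^{(k-1)/2}\sum_{r=1}^k\sum_{i\in I}\theta_{r,i}^{1/2},\qquad T_3=\sum_{d=2}^k|I|^d(nK)^{(k-d)/2}.$$
It remains to choose $I$ so that each of these is at most $C(\sigma(nH)^{k/2}+V)$.

**Case (b): $H>s$ and $\sigma<H/n$.** Take $I=I_0$. Here $y>1/\sigma$, so $\lambda\le2\Lambda$.

We may assume $m\le2K$. If $K=K_0$, this follows from $H\le\lambda K_0$. If $K=n$ and $m>n$, then $Q(t)=n^k$ and (5) is trivial.

Consequently $H/K\le2\Lambda$ and $|I|\le Cm\le C\sqrt{nK}$. This gives $T_2+T_3\le CV$. By (9),
$$T_1\le CV(H/K)^{(k-1)/2}\Lambda y^{-1/4}\le CV\Lambda^{(k+1)/2}y^{-1/4}\le CV.$$

**Case (c): $H>s$ and $\sigma\ge H/n$.** Take $I=I_0\cup I_1$. Then $|I|\le7kH$, and $T_1\le C\sigma(nH)^{k/2}$ by (8).

Put $z=H/n\le\sigma\le1$. Then
$$K=K_0,\qquad y\le1/z,\qquad H/K\le\lambda\le\log(e/z).$$
Hence
$$T_3\le CV\Lambda\sum_{d=2}^k(zH/K)^{(d-1)/2}\le CV\log(e+1/z)\sum_{d=2}^k\big(z\log(e/z)\big)^{(d-1)/2}\le CV.$$

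For $T_2$, fix $r$ and consider a slice $j_r=i$ with $i\in I_1\setminus I_0$. The proportion of its multi-indices that meet $I_0$ is at most $k|I_0|/n\le Cz$. All its other entries are counted in $W(g,I_0)$. Thus (8) and (9) give
$$\sum_{i\in I_1\setminus I_0}\theta_{r,i}^2\le CHy^{-1/2}+CHz\le CHy^{-1/2}.$$
By Hölder's inequality,
$$\sum_{i\in I}\theta_{r,i}^{1/2}\le|I_0|+|I_1|^{3/4}\big(CHy^{-1/2}\big)^{1/4}\le Cm+CHy^{-1/8}\le Cm.$$
So $T_2\le CV$. This proves (5), and with it the Theorem. ∎

### Proof of the Corollary

Define
$$\Phi_w(h)=\sqrt{wh}+\frac h{\log(e+h/w)},\qquad\psi(x)=x\log(1+x/s).$$
We have
$$\Phi_w(h)\le2\sqrt{wh}\quad\text{if }h\le w,\qquad\Phi_w(h)\le\frac{3h}{\log(e+h/w)}\quad\text{if }h>w.\tag{11}$$
It follows that $\psi(\Phi_s(h))\le9h$. Also $\psi(ax)\le a^2\psi(x)$ for $a\ge1$.

Let $C_2\ge1$ be the constant of the Theorem for $k=1$. Define $t$ by $\sqrt n\,v=C_2\Phi_s(2t)$. If $v\ge2C_2u_0$, then $t\ge H_0\ge1$, so $H=t+H_0\le2t$. The Theorem gives $P(Z\ge v)\le e^{-t}$, while $\psi(\sqrt n\,v)\le18C_2^2t$. ∎

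## 6. Proof of the lower bound

We use two standard estimates. First, a sum $Y$ of $N\ge1$ independent symmetric signs satisfies
$$P\big(Y\ge c\min(N,\sqrt{Nx})\big)\ge ce^{-x}\qquad(x>0);\tag{12}$$
see [12]. Second, for integers $1\le j\le N$,
$$P\big(\mathrm{Bin}(N,\pi)\ge j\big)\ge\Big(\tfrac14\min(1,N\pi/j)\Big)^j.\tag{13}$$
To see (13), form $j$ groups of $\lfloor N/j\rfloor$ trials and ask for a success in each. If $j\le N\pi$, the probability in (13) is also at least $1/2$, by the usual bound on the binomial median.

**Lemma 4.** *Throw $N\ge1$ points independently, each carrying an independent symmetric sign. Consider disjoint cells, each of probability $\pi>0$, and let $Y_\gamma$ be the sum of the signs in cell $\gamma$. For $x>0$, put $w=N\pi$ and $h=\min(N,\Phi_w(x))$.*

*After enlarging the probability space, there are pairwise nonpositively correlated events $E_\gamma$ such that*
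$$Y_\gamma\ge c\max(1,h)\ \text{ on }E_\gamma,\qquad P(E_\gamma)\ge c\min(1,w)e^{-x}.$$
*If $h>12$, the factor $\min(1,w)$ can be omitted.*

*Proof.* We find $j$ and $p$ with two properties. Any sum of at least $j$ signs is at least $c\max(1,h)$ with probability at least $p$. Moreover, $p\,P(\mathrm{Bin}(N,\pi)\ge j)$ has the required lower bound.

- If $h\le12$, take $j=1$ and $p=c$.
- If $h>12$ and $x\le w$, then $w>1$ by (11). Take $j=\lfloor w\rfloor$ and $p=ce^{-x}$, and use (12) and the median bound.
- If $h>12$ and $x>w$, take $j=\lfloor h/12\rfloor$ and $p=ce^{-j}$. By (11), $4j\log(e+x/w)\le x$. So (13) gives $p\,P(\mathrm{Bin}(N,\pi)\ge j)\ge ce^{-x}$.

Given the cell counts $N_\gamma$, the $Y_\gamma$ are independent. Additional randomization therefore gives conditionally independent events $E_\gamma\subset\{Y_\gamma\ge c\max(1,h)\}$ with conditional probability exactly $p\,1\{N_\gamma\ge j\}$.

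The events $\{N_\gamma\ge j\}$ are pairwise nonpositively correlated, because the conditional law of one count decreases stochastically in another. Hence so are the $E_\gamma$. ∎

### Reduction to the classes of the Example

Replacing $L$ by $\lfloor L\rfloor$ changes $Q(t)$ by a bounded factor. So let $L$ be an integer, and assume for now that $L\le n$.

The three classes satisfy (1). In each of them,
$$|f_A-f_{A'}|\le\sum_r1_{A\triangle A'}(x_r).$$
Given $\nu$, call a cell heavy if its mass under the average of the $k$ marginals of $\nu$ exceeds $\varepsilon/(2kL)$. There are at most $2kL/\varepsilon$ heavy cells. Two selections with the same heavy cells give kernels within $L_1(\nu)$-distance $\varepsilon$. By the arithmetic–geometric mean inequality over the blocks, the covering number is at most $(1+2k/\varepsilon)^L\le(3k/\varepsilon)^L$.

Put $b=t+\log D+L$ and $B=\min(n,b)$. Call a quantity $U$ *attainable* if one of the three classes satisfies
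$$P(n^{k/2}Z\ge cU)\ge ce^{-b}.$$
A sum of boundedly many attainable quantities is attainable.

It is enough to show that $Q(t)$ is attainable. Indeed, take the union of $\lfloor De^L\rfloor$ independent copies of the relevant class, on a product space. The probability rises to at least $ce^{-t}$, and the covering number is at most $D(3ek/\varepsilon)^L$.

Dividing all kernels by $6ek$ now gives (2). For $1<6ek\varepsilon<2$ use the cover of radius 1 of the original class; for larger $\varepsilon$ one ball suffices. Finally, symmetrizing the kernels preserves (1), (2) and $S_{n,k}$.

### Four attainable quantities

With probability at least $c$, each type occurs at least $n/(2k)$ times. We condition on such a sequence of types. The samples of different types are then independent.

We use the following selection argument. Suppose the events that the cells are "good" are pairwise nonpositively correlated, and each has probability at least $c/q$. By the second moment method, each block contains a good cell with probability at least $c$. Hence, with probability at least $c$, some selection consists of at least $cL$ good cells.

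**(i)** Let $q=\lceil\sigma^{-2}\rceil$, $M=\min(q,n/L)$ and $x=k^{-1}\log(eM)$. Apply Lemma 4 to the points of type 1, with $w\asymp n/(Lq)\asymp s/L$. Then $P(E_\gamma)\ge c(M/q)e^{-x}$, and on $E_\gamma$,
$$Y_\gamma\ge c\big(1+m(L\lambda)/L\big).\tag{14}$$
To check (14), note first that $x\le n$. If $q\le(n/L)^2$, then $kx\ge\lambda$, and (14) follows from Lemma 4. Otherwise $L/s\ge c/\sigma$, so $m(L\lambda)\le CL$ and the bound $Y_\gamma\ge c$ suffices.

For $\mathcal F_1$, select cells for which $E_\gamma$ occurs. Apply (12), with $b/k$ in place of $x$, to the sum of $\eta$ over each remaining type. This shows that
$$U_1=\big(L+m(L\lambda)\big)(nB)^{(k-1)/2}$$
is attainable.

**(ii)** For $\mathcal F_2$, keep the notation of (i). Call $\gamma$ good if $E_\gamma$ occurs and the sum of $\eta_\gamma$ over each type $r\ge2$ is at least $c\sqrt{nx}$. These extra conditions are independent across cells and of all the $E_\gamma$. A cell is good with probability at least $c(M/q)e^{-kx}\ge c/q$. Hence
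$$U_2=m(L\lambda)\big(n\log(eM)\big)^{(k-1)/2}$$
is attainable.

**(iii)** In $\mathcal F_1$, fix a selection of $L$ cells and regard it as a single cell of probability $1/q$. Apply Lemma 4 to type 1 and (12) to the other types, each with $x=b/k$. If $h>12$, this shows that
$$U_3=\min\big(n,\Phi_s(b)\big)(nB)^{(k-1)/2}$$
is attainable. If $h\le12$, the same is true because $U_3\le CU_1$.

**(iv)** We show that $U_4=\sigma(nL\lambda)^{k/2}$ is attainable. Let $q=\lfloor\sigma^{-1/k}\rfloor$.

Suppose first that $n/(Lq)\ge\lambda$. Apply Lemma 4 to every type, with $x=k^{-1}\log(eq)\asymp\lambda$. Call a cell good if all $k$ of its events occur. This has probability at least $c/q$. In a good cell, each of the $k$ sums is at least $c\sqrt{n\lambda/(Lq)}$. So $\mathcal F_3$ attains
$$\sigma q^{k/2}\Big(L\sqrt{n\lambda/(Lq)}\Big)^k=U_4.$$

Otherwise $n/L<\lambda/\sigma$, and
$$U_4=L(nL)^{(k-1)/2}\,\sigma\lambda^{k/2}\sqrt{n/L}\le U_1\,\sigma^{1/2}\lambda^{(k+1)/2}\le CU_1.$$

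### Comparison with $Q(t)$

We first show that
$$U=(nK)^{(k-1)/2}\min(n,m(H))$$
is attainable.

- If $\ell\le b$, then $K\le2B$ and $m(H)\le m(b)+m(L\lambda)$. Hence $U\le C(U_1+U_3)$.
- If $\ell>b$, then $H\le2L\lambda$ and $K\le B+\ell\le2B+\log M$. Hence $U\le C(U_1+U_2)$.

Suppose $m(H)\ge n$. If $K_0\le n$, use $H\le\lambda K_0$ and $\lambda\le1+\log(K_0/s)+\log(n/K_0)$ to get
$$n\le\frac{\lambda K_0}{\log(e+K_0/s)}\le K_0\big(2+\log(n/K_0)\big).$$
This forces $K_0\ge n/4$. Thus $K\ge n/4$ in any case, and $U\ge cn^k\ge cQ(t)$.

Suppose now $m(H)<n$. Then $U=(nK)^{(k-1)/2}m(H)$, and only the term $\sigma(nH)^{k/2}$ remains.

- If $b\le n$, then $\sqrt{sb}\le n$, so $\sigma(nb)^{k/2}\le U_3$. Since $H\le b+L\lambda$, we get $\sigma(nH)^{k/2}\le C(U_3+U_4)$.
- If $b>n$, then $K=n$. The number $z=H/n$ satisfies $1<z<\log(e+z/\sigma^2)$. Hence both $z$ and this logarithm are at most $C\lambda$. Therefore $\sigma(nH)^{k/2}\le Cn^k\sigma\lambda^{k/2}\le Cn^k/\lambda\le CU$.

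So $Q(t)$ is attainable when $L\le n$. If $L>n$, use the construction with exponent $n$, for which $U_1\ge n^k\ge Q(t)$. The Proposition is proved. ∎

## 7. Remarks on the method

The idea of separating a small irregular contribution from a regular one is taken from Major [9, 10]. Lemma 1 is a relative of Theorem 1A in the arXiv version of [10]. That result bounds the probability that one function of small mean equals 1 at $p$ random points. Here we need the full power $\sigma^{2p}$, up to a factor $C^p$ and an entropy factor independent of $p$. This is what gives the correct variance in (8).

The left side of (6) is a Shtarkov sum [13], and the use of a long auxiliary sample goes back to Devroye [5]. The last step of Lemma 2 is a weighted form of the greedy argument relating matchings to vertex covers. Lemma 3 is standard chaining for Rademacher chaos, as in Arcones and Giné [2]. Splitting a Rademacher sum into a few large terms and a part controlled by its Euclidean norm is familiar from [12].

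The estimates are sharp for the worst class with given $n,\sigma,L,D,t$. A particular class may behave better. We have not determined the best constants or their dependence on $k$.
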